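# Monotonic Learning of Indexed Families with Probability One: Which Oracles Replace the Coin?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study monotonic identification of indexed families from text with respect to proper and class preserving hypothesis spaces. We ask which oracles enable deterministic machines to learn every family that is learnable with probability 1. For probabilities $2/3<p<1$, Meyer showed that the corresponding oracles are those computing the halting problem $\mathcal K$.

For $p=1$ we characterize these oracles by a condition on recursively enumerable trees of measure zero. An oracle $A\le_T\mathcal K$ satisfies the condition if and only if it is not low$_2$. Almost every oracle satisfies it, some Peano-complete oracles do not, and no least Turing degree does.

We also construct an indexed family that is properly monotonically identifiable with probability 1, and that is monotonically identifiable with oracle $A$, for either kind of hypothesis space, exactly when $A$ is nonrecursive. This proves Meyer's conjecture that probability 1 is stronger than determinism in class preserving monotonic learning. In proper or class preserving conservative and strong-monotonic learning, no family is learnable with exactly the nonrecursive oracles.

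# 1 Introduction, Preliminaries and Results

## 1.1 Introduction

### 1.1.1 Motivation

In Gold's model [6], a learner reads positive examples of a language and must converge to a description of it. The learner is *monotonic*, in the sense of Wiehagen [17], if it never withdraws a string of the target language that it has once conjectured.

Coin tosses usually help a learner only if it accepts a substantial risk of failure (cf. Pitt [14]). Monotonic learning is an exception. Meyer [11], [12, Theorem 2.1.8] found an indexed family that is properly monotonically identifiable with probability 1, but not deterministically. Here the coin is useful although it carries no risk. We ask how much information such a coin provides.

**Question.** Which oracles compensate the power of monotonic learning with probability exactly 1?

### 1.1.2 Previous work

Meyer [12, 13] introduced the use of oracles for measuring probabilistic learning under monotonicity constraints. For proper and class preserving monotonic learning with $2/3<p<1$, she proved that an oracle compensates the coin if and only if it computes $\mathcal K$. Her Corollary 3.1.17(b) in [12] is stated for all $p>2/3$, but the underlying lower bound, Corollary 3.1.9, assumes $p<1$. We shall see that $p=1$ has to be excluded.

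About $p=1$, she observed that her separating family is learnable with every Peano-complete oracle [12, proof of Theorem 3.2.6]. She conjectured that the separation also holds for class preserving hypothesis spaces [12, Conjecture 2.3.17]. For conservative, strong-monotonic and class comprising monotonic learning, probability 1 adds nothing [12, Sections 2.1.3 and 2.3]. Hence our question arises in only two of her nine models.

Kummer [9] studied a similar problem for teams of finite learners. The answers there are the oracles computing $\mathcal K$ and the Peano-complete oracles (cf. the survey [1]). Our answer is of a different kind. It is related to the effective analogues of the ideal generated by closed null sets (cf. [3, Section 5.1]). Theorem 3.3.1 is a learning theoretic counterpart of the structures of Slaman [15] and Wehner [16], which have copies in exactly the nonrecursive degrees.

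## 1.2 Preliminaries

### 1.2.1 Standard definitions

We use the learning models of [12]. An *indexed family* $\mathcal L=(L_j)_{j\in\mathbb N}$ is a sequence of nonempty languages with uniformly decidable membership. A *class preserving hypothesis space* is an indexed family $\mathcal G=(G_h)_{h\in\mathbb N}$ with the same range as $\mathcal L$. It is *proper* if $\mathcal G=\mathcal L$. A *text* $\tau$ for $L$ is an infinite sequence with range $L$, and $\tau_x$ is its initial segment of length $x+1$.

An inductive inference machine (IIM) is a total recursive map from finite sequences of strings to $\mathbb N\cup\{\bot\}$. The value $\bot$ occurs only before the first hypothesis, and we put $G_\bot=\emptyset$. A machine $M$ *identifies $\mathcal L$ monotonically* if, on every text $\tau$ for every $L\in\operatorname{range}(\mathcal L)$, it converges to some $h$ with $G_h=L$, and

$$G_{M(\tau_x)}\cap L\subseteq G_{M(\tau_y)}\qquad\text{for all }x\le y .$$

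*Strong-monotonic* identification requires $G_{M(\tau_x)}\subseteq G_{M(\tau_y)}$ instead. *Conservative* identification instead permits a change of hypothesis only when the data contradict the old one.

A probabilistic machine (PIM) $P$ reads one fair bit with each input. Thus $P(\sigma,c)$ is defined for sequences $\sigma$ and binary strings $c$ of equal length. Fixing an infinite coin sequence $C$ gives a deterministic learner $P^C$. The PIM learns with probability 1 if, for each text for a member of $\mathcal L$, almost all $P^C$ satisfy the above requirements on that text.

The resulting classes are $\lambda MON$ and $\lambda MON_{prob}(1)$. Throughout, $\lambda\in\{E,\varepsilon\}$, where $E$ indicates proper learning and the empty prefix $\varepsilon$ indicates class preserving learning. Oracle machines (OIMs) with oracle $A$ give the class $\lambda MON[A]$. The notation for $COV$ and $SMON$ is analogous.

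In [12], OIMs are total under every oracle. For monotonic learning it suffices to exhibit an $A$-recursive learner. On $\tau_x$, one simulates it on $\tau_0,\dots,\tau_x$ in turn for $x$ steps altogether, and repeats its last answer. This preserves monotonicity and convergence.

We write $\sqsubseteq$ for the prefix relation, $\Lambda$ for the empty binary string, and $C|n$ for the first $n$ bits of $C$. Sets are identified with their characteristic sequences. A function $f$ *dominates* $g$ if $f(n)\ge g(n)$ for almost all $n$. A set $A$ is

- *low* if $A'\le_T\mathcal K$, and *low$_2$* if $A''\le_T\mathcal K'$;
- *$\mathcal K$-dominated* if some $\mathcal K$-recursive function dominates all $A$-recursive functions;
- *weakly 2-random* if it belongs to no $\Pi^0_2$ class of measure zero.

Besides the Limit Lemma, we use the following facts.

**(R1)** (Angluin [2].) Suppose that finite sets $D_j\subseteq L_j$ can be enumerated uniformly in $j$, and that no $L\in\operatorname{range}(\mathcal L)$ satisfies $D_j\subseteq L\subsetneq L_j$. Then some IIM identifies $\mathcal L$ in the limit with respect to $\mathcal L$.

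**(R2)** (Martin [10], relativized.) If $A\le_T B$, then $B$ computes a function dominating all $A$-recursive functions iff $A''\le_T B'$. Hence a set $A\le_T\mathcal K$ is $\mathcal K$-dominated iff it is low$_2$.

**(R3)** (Cf. [4].) If $\{B\mid A\le_T B\}$ has positive measure, then $A$ is recursive.

**(R4)** (The low basis theorem [8].) There are low Peano-complete sets and low Martin-Löf random sets.

### 1.2.2 The key definitions

**Definition 1.2.1** (Meyer [12]). An oracle $A$ is *sufficient* for $\lambda MON_{prob}(1)$ if $\lambda MON_{prob}(1)\subseteq\lambda MON[A]$. It is *adequate* if the sufficient oracles are exactly the $B\ge_T A$. The *oracle-complexity* of a family $\mathcal L$ is $\mathcal O_{\lambda\mu}(\mathcal L)=\{A\mid\mathcal L\in\lambda\mu[A]\}$.

A *tree* is a possibly empty set $T\subseteq\{0,1\}^*$ closed under prefixes, and $[T]$ is its set of infinite paths.

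**Definition 1.2.2.**

(A) A *null sequence* is a uniformly recursively enumerable sequence $\mathbf T=(T_i)_{i\in\mathbb N}$ of trees such that every $[T_i]$ has measure zero. By $T_{i,s}$ we denote the finite subtree of $T_i$ enumerated by stage $s$.

(B) An oracle $A$ *escapes* $\mathbf T$ if there is a total $A$-recursive function $e:\mathbb N^2\to\{0,1\}^*$ such that, for every $i$,

$$e(i,0)\sqsubseteq e(i,1)\sqsubseteq\cdots\qquad\text{and}\qquad e(i,s)\notin T_i\ \text{ for some }s .$$

(C) An oracle is *null-escaping* if it escapes every null sequence.

The oracle has to leave each tree without ever retracting a bit. It need not know when it has succeeded.

## 1.3 Results

The following statements hold for both proper and class preserving monotonic learning.

(a) An oracle is sufficient for probability 1 if and only if it is null-escaping (Theorem 2.4.1).

(b) An oracle $A\le_T\mathcal K$ is sufficient if and only if it is not low$_2$ (Theorem 3.1.2).

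(c) The sufficient oracles form a comeager class of measure 1, and no oracle is adequate. Each single family learnable with probability 1 is learnable with some low oracle, although no low oracle serves all these families (Theorem 3.2.1).

(d) Some family learnable with probability 1 has the class of all nonrecursive sets as its oracle-complexity (Theorem 3.3.1). In particular, $EMON_{prob}(1)\not\subseteq MON$.

# 2 Comparing Probability One and Oracle Identification

## 2.1 Simulating the coin

Let $P$ identify $\mathcal L$ monotonically with probability 1 with respect to a class preserving space $\mathcal G$. A *state* is a pair $q=(\sigma,c)$ of a finite sequence and a binary string of the same length. States extend one another componentwise. We write $G(q)$ for $G_{P(q)}$, where the empty state has hypothesis $\bot$. We say that $q$ *lies in* $L$ if $\operatorname{range}(\sigma)\subseteq L$.

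**Lemma 2.1.1.** *Let $q=(\sigma,c)$ lie in $L\in\operatorname{range}(\mathcal L)$.*

(a) *If $q'$ extends $q$ and lies in $L$, then $G(q)\cap L\subseteq G(q')$.*

(b) *Let $\tau$ be a text for $L$. For almost every $C$ there is an $x$ with $G(\sigma\tau_x,\;c\,(C|x+1))=L$.*

(c) *If $L\subseteq G(q)$, then $L=G(q)$.*

PROOF. (a) The data of $q'=(\sigma',c')$ begin a text for $L$. A violation of the inclusion would make $P$ fail on this text with probability at least $2^{-|c'|}$.

(b) The sequence $\sigma\tau$ is a text for $L$, and the coin sequences beginning with $c$ have positive measure. Almost all of them lead to convergence to an index of $L$.

(c) The language $H=G(q)$ is nonempty, so it belongs to $\operatorname{range}(\mathcal L)$. By (b), some extension $q'$ of $q$ lies in $L$ and has $G(q')=L$. Both states lie in $H$. Applying (a) with target $H$ gives $H\subseteq L$. ⋄

Thus every run is monotonic and free of overgeneralizations. The coin is needed only to arrive at a correct hypothesis.

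**Theorem 2.1.2.** *For every $\mathcal L\in\lambda MON_{prob}(1)$ there is a null sequence $\mathbf T$ such that $\mathcal L\in\lambda MON[A]$ whenever $A$ escapes $\mathbf T$.*

PROOF. Let $P$ and $\mathcal G$ be as above, with $\mathcal G=\mathcal L$ in the proper case.

First we verify the condition in (R1). Given $j$, go through the states $q=(\sigma,c)$ lying in $L_j$ in a fixed effective order. Put $\operatorname{range}(\sigma)$ into $D_j$, and pass to the next state only after finding an element of $L_j\setminus G(q)$. By Lemma 2.1.1(b) and (c), the process stays forever at a state with $G(q)=L_j$. Hence $D_j$ is finite. If $D_j\subseteq L\subseteq L_j$ for a member $L$ of the family, this state lies in $L$, and Lemma 2.1.1(c) gives $L=L_j$.

Consequently, some IIM $N$ identifies $\mathcal L$ in the limit with respect to $\mathcal L$, possibly without being monotonic. We may assume that $N$ never outputs $\bot$.

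Choose texts $\tau^j$ for the $L_j$, recursive uniformly in $j$. Call $i=\langle j,\sigma,c\rangle$ *valid* if $(\sigma,c)$ is a state lying in $L_j$. This is decidable. For valid $i$ and $u\in\{0,1\}^*$, let $q_i(u)$ be obtained by appending the first $|u|$ items of $\tau^j$ to $\sigma$, and $u$ to $c$. Put

$$T_i=\{u\mid L_j\not\subseteq G(q_i(u))\}.$$

For all other $i$ put $T_i=\emptyset$. These sets are uniformly recursively enumerable. They are trees by Lemma 2.1.1(a), and their path sets are null by Lemma 2.1.1(b).

Let $A$ escape $\mathbf T$ by means of $e$. The following machine stores a state $q$, initially empty, and a number $i$.

> **OIM $M[A]$.** Given $\tau_x$, perform these steps.
>
> (A) Let $j=N(\tau_x)$. If $x=0$ or $j\ne N(\tau_{x-1})$, set $i:=\langle j,\sigma,c\rangle$, where $(\sigma,c)$ is the stored state.
>
> (B) If $i$ is valid and $\operatorname{range}(\tau_x)\not\subseteq G(q)$, make an *update*. That is, take the longest $u\sqsubseteq e(i,x)$ such that the first $|u|$ items of $\tau^j$ belong to $\operatorname{range}(\tau_x)$, and set $q:=q_i(u)$.
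>
> (C) Output $P(q)$.

Let $\tau$ be a text for $L\in\operatorname{range}(\mathcal L)$. When a valid $i$ is chosen in (A), the stored state is $q_i(\Lambda)$. As long as $i$ is kept, the strings $u$ in (B) can only grow. Therefore each stored state extends its predecessor, and all stored states lie in $L$. By Lemma 2.1.1(a), the machine is monotonic.

If $G(q)=L$ at some time, no further update occurs, and the machine converges correctly. Suppose that this never happens. Eventually $j$ and $i$ are constant, $L_j=L$, and $i$ is valid. By Lemma 2.1.1(c), every stored hypothesis misses an element of $L$. Hence there are infinitely many updates.

Choose $s$ with $e(i,s)\notin T_i$. At every sufficiently late update, $u$ extends $e(i,s)$. Then $u\notin T_i$, so $L\subseteq G(q)$. Lemma 2.1.1(c) gives $G(q)=L$, a contradiction. ⋄

## 2.2 Two ways of escaping

Part (b) of the next lemma uses the domination argument of Jockusch and Posner [7].

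**Lemma 2.2.1.** *Let $\mathbf T$ be a null sequence.*

(a) *Every weakly 2-random set escapes $\mathbf T$.*

(b) *There is a $\mathcal K$-recursive $f$ such that $A$ escapes $\mathbf T$ whenever some $A$-recursive $g$ satisfies $g(n)\ge f(n)$ infinitely often.*

*In particular, every oracle that is not $\mathcal K$-dominated is null-escaping.*

PROOF. (a) Each $[T_i]=\{C\mid\forall n\,\exists s\;\,C|n\in T_{i,s}\}$ is a null $\Pi^0_2$ class. Take $e(i,s)=A|s$.

(b) Order the binary strings by length and then lexicographically. Let $w(i,u)$ be the first extension of $u$ outside $T_i$, where $u$ itself is allowed. It exists because $[T_i]$ is null. Define $w(i,u,s)$ in the same way from $T_{i,s}$.

Let $f(n)$ be the least $s$ such that $w(i,u,s)=w(i,u)$ for all $i\le n$ and all $u$ of length $n$. Then $f$ is $\mathcal K$-recursive.

We may assume that $g$ is nondecreasing. Put $e(i,0)=\Lambda$. If $e(i,n)=u$, let $e(i,n+1)$ consist of the first $n+1$ bits of $w(i,u,g(n))\,0$.

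Fix $i$, and choose $n\ge i$ with $g(n)\ge f(n)$. Put $u=e(i,n)$ and $w=w(i,u)$. All extensions of $u$ that precede $w$ belong to $T_{i,g(n)}$. Hence $w(i,v,s)=w$ whenever $u\sqsubseteq v\sqsubseteq w$ and $s\ge g(n)$. So from step $n$ on the construction follows $w$, and $e(i,|w|)=w\notin T_i$. ⋄

## 2.3 Encoding null sequences in indexed families

In Meyer's separation, it is hard to find an index of an infinite target language in the given enumeration. A class preserving space can simply supply such an index. We therefore need a family in which conjecturing the target too early violates monotonicity, whichever index is used.

Informally, the coin selects a leaf of a growing finite tree. The language attached to this leaf agrees with the infinite target until the leaf is split. From time to time a node $u$ *fires*. Then all leaves extending $u$ are split, and all existing nodes extending $u$ receive a common new string. A learner that has left the language of $u$ before this stage must have kept that string. This confines it to extensions of $u$.

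Fix a null sequence $\mathbf T$ and a $\mathcal K$-recursive function $f$ with a recursive approximation $f_s(n)\to f(n)$. The family $\mathcal L(\mathbf T,f)$ has one *block* for each $i$. We describe block $i$ and mostly suppress $i$ in the notation.

**The finite trees.** Start with $S_0=\{\Lambda\}$. At stage $s$, some nodes of $S_s$ fire. Every leaf $w$ of $S_s$ that extends a firing node is *split*, which means that $w0$ and $w1$ are added. The result is $S_{s+1}$. Let $d(w)$ be the stage at which $w$ is split, and $d(w)=\infty$ if there is none.

At stage 0 the root fires, so $d(\Lambda)=0$. At a stage $s>0$, a node $u$ fires iff

(F1) $u$ is an inner node of $S_s$,

(F2) $u=\Lambda$ or $u\in T_{i,s}$, and

(F3) $u$ has not fired at any stage $t$ with $f_s(i+d(u))\le t<s$.

For a coin sequence $C$, let $\ell_s(C)$ be the unique leaf of $S_s$ that is a prefix of $C$. Its length is at most $s$.

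**Lemma 2.3.1.**

(a) *Every node fires only finitely often.*

(b) *If $u$ is the root or a split node in $T_i$, then $u$ fires at some stage $s\ge f(i+d(u))$.*

(c) *If $C\notin[T_i]$, then $\ell_s(C)$ is eventually constant.*

PROOF. Only the nodes named in (b) can fire. Let $u$ be such a node, and put $F=f(i+d(u))$. For all large $s$, conditions (F1) and (F2) hold, $s\ge F$, and $f_s(i+d(u))=F$. At such a stage, $u$ fires iff it has not fired in the interval $[F,s)$. This proves (a) and (b).

If $C\notin[T_i]$, only finitely many prefixes of $C$ ever fire. The leaf $\ell_s(C)$ changes only when one of them does. So (c) follows from (a). ⋄

**The languages.** We use pairwise different, effectively coded strings $a_n$, $r_s$, $m_{w,s}$ and $y_{u,s}$. All of them carry the tag $i$, so different blocks use disjoint sets of strings. Put $L_*=\{a_n\mid n\in\mathbb N\}$. For every $w\in\bigcup_sS_s$, block $i$ contains

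$$H_w=\{a_n\mid n\le d(w)\}\ \cup\ \{m_{w,s}\mid s=d(w)<\infty\}\ \cup\ \{y_{u,s}\mid u\text{ fires at stage }s,\ u\sqsubseteq w,\ w\in S_s\}.$$

For every stage $s$ at which the root fires, it also contains

$$R_s=\{a_0,\dots,a_s,r_s\}\qquad\text{and}\qquad R'_s=L_*\cup\{r_s\}.$$

These pairs are a variant of those in [12, Theorem 3.1.16].

Membership of a string with subscript $n$ or $s$ is decided by running the construction through that stage. The names of the languages of all blocks form an infinite recursively enumerable set. Listing it without repetition gives the indexed family $\mathcal L(\mathbf T,f)$, and indices can be computed from names.

Every language of the block meets $L_*$ in a nonempty initial segment of $a_0,a_1,\dots$. Moreover,

$$y_{u,s}\in H_w\ \Longrightarrow\ d(w)\le s. \tag{$*$}$$

Indeed, such a $w$ is either an inner node of $S_s$ or a leaf that is split at stage $s$. It follows that $H_w=L_*$ iff $w$ is never split. Such a $w$ exists by Lemma 2.3.1(c), so $L_*$ belongs to the family.

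**Theorem 2.3.2.** *There is a PIM $P$ with hypothesis space $\mathcal L(\mathbf T,f)$ such that, on every text for a language of block $i$,*

(a) *$P^C$ is monotonic for every $C$, and*

(b) *$P^C$ converges correctly for every $C\notin[T_i]$.*

*In particular, $\mathcal L(\mathbf T,f)\in EMON_{prob}(1)$.*

PROOF. The first input reveals the block.

> **PIM $P$.** Given $\tau_x$, let $k$ be the largest number with $a_k\in\operatorname{range}(\tau_x)$, or $k=0$ if there is none. Put $n=\min(k,x)$.
>
> (A) If some $m_{w,s}$ has appeared, output the index of $H_w$.
>
> (B) Otherwise, if some $r_s$ has appeared, output the index of $R_s$ in case $k\le s$, and that of $R'_s$ in case $k>s$.
>
> (C) Otherwise, output the index of $H_w$ for $w=\ell_n(C)$.

Case (C) uses at most $x$ coins. It is decidable whether a string $m_{w,s}$ or $r_s$ occurs in the family, so $P$ can be made total on illegal inputs.

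Let $X$ be the target. For (a), we show that no change of hypothesis removes an element of $X$. This is clear for a change to $X$ itself. Case (A) always outputs $X$, and $R'_s$ is output only if $X=R'_s$. Once (A) or (B) applies, the same case applies forever. Two kinds of change remain.

*A change from $H_w$ to $H_v$ within case (C).* Here $v=\ell_n(C)$ properly extends $w$, so $d(w)<n\le d(v)$. Since $n\le k$, we have $a_n\in X$.

The language $H_v$ includes $H_w\cap L_*$. It also contains every $y_{u,s}\in H_w$ with $s\ge n$, because $u\sqsubseteq v\in S_n\subseteq S_s$. The remaining elements of $H_w$ are $m_{w,d(w)}$ and strings $y_{u,s}$ with $s<n$. By the definition of the languages and $(*)$, any language containing one of these is some $H_z$ with $d(z)<n$. Such a language lacks $a_n$, so it is not $X$.

*A change from $H_w$ to $R_s$.* Here $X\in\{R_s,R'_s\}$, and $w=\ell_{n'}(C)$ for some $n'\le k\le s$. Thus $w\in S_s$. The root fires at stage $s$, so $d(w)\le s$ by $(*)$. Hence $H_w\cap X\subseteq\{a_0,\dots,a_s\}\subseteq R_s$.

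For (b), suppose first that $X\ne L_*$. Then $X$ contains a string $m_{w,s}$ or $r_s$, and (A) or (B) converges correctly. If $X=L_*$, then $n$ tends to infinity. For $C\notin[T_i]$, the leaf $\ell_n(C)$ stabilizes at a node $w$ that is never split, and $H_w=L_*$. ⋄

**Theorem 2.3.3.** *Suppose that $f$ dominates every $A$-recursive function. If $\mathcal L(\mathbf T,f)\in MON[A]$, then $A$ escapes $\mathbf T$.*

PROOF. Let $M[A]$ identify the family monotonically with respect to a class preserving space. Let $G^i_x$ be the language it conjectures on the sequence $a_0,\dots,a_x$ of block $i$. Then $G^i_x=L_*$ for almost all $x$. Hence

$$g(i,n)=\min\{x\mid a_n\in G^i_x\}$$

is total and $A$-recursive. By monotonicity, $a_n\in G^i_x$ iff $x\ge g(i,n)$.

The function $f$ dominates $k\mapsto\max\{g(i,n)\mid i\le k,\ n\le k+1\}$. So there is an $i_0$ such that, for all $i\ge i_0$ and all $n$,

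$$f(i)\ge g(i,0)\qquad\text{and}\qquad f(i+n)\ge g(i,n+1).$$

Fix $i\ge i_0$.

**Claim 1.** *For $x=g(i,0)$, we have $G^i_x=H_w$ for a split node $w$.*

*Proof.* This language contains $a_0$, so it belongs to block $i$.

Suppose that it contains some $r_s$. Choose $x'>x$ with $G^i_{x'}=L_*$. The sequence $a_0,\dots,a_{x'}$ begins a text for $R'_s$, and on it the machine withdraws $r_s$. This contradicts monotonicity.

Suppose next that $G^i_x=L_*$. By Lemma 2.3.1(b), the root fires at some stage $s\ge f(i)\ge x$. Extend $a_0,\dots,a_x$ along a text for $R_s$ until the machine conjectures $R_s$. The resulting sequence begins a text for $R'_s$, and on it the machine withdraws $a_{s+1}$. This is again impossible.

The only remaining languages of the block are the $H_w$ with $w$ split. This proves the claim.

**Claim 2.** *Let $G^i_x=H_w$, where $w$ is split and $w\in T_i$. Put $x'=g(i,d(w)+1)$. Then $x'>x$, and $G^i_{x'}=H_v$ for a split node $v\sqsupseteq w$.*

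*Proof.* Since $a_{d(w)+1}\notin H_w$, we have $x<x'$. By Lemma 2.3.1(b), the node $w$ fires at some stage

$$s\ge f(i+d(w))\ge x'.$$

In particular, $y_{w,s}\in H_w$. Take a leaf $z\sqsupseteq w$ of $S_s$. Then $d(z)=s$, so $H_z$ contains $a_0,\dots,a_s$ and $y_{w,s}$.

Thus $a_0,\dots,a_{x'}$ begins a text for $H_z$. Monotonicity on that text gives $y_{w,s}\in G^i_{x'}$. The hypothesis space is class preserving, so $G^i_{x'}=H_v$ for some $v\sqsupseteq w$. By $(*)$, the node $v$ is split. This proves the claim.

Now consider the following $A$-recursive procedure, which is uniform in $i$. Start with $x=g(i,0)$ and current string $\Lambda$. Search for a string $m_{v,s}\in G^i_x$. If one is found and $v$ extends the current string, make $v$ the current string, set $x:=g(i,s+1)$, and repeat. If $v$ does not extend the current string, stop. Let $e(i,t)$ be the current string after $t$ computation steps. These strings form a chain.

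Suppose that they all belong to $T_i$. By Claims 1 and 2, every search succeeds and the procedure never stops. It thereby finds infinitely many $x$ with $G^i_x\ne L_*$, which is impossible. Hence $e(i,t)\notin T_i$ for some $t$.

For each of the finitely many $i<i_0$, let $e(i,\cdot)$ be constant with a value outside $T_i$. Then $e$ shows that $A$ escapes $\mathbf T$. ⋄

## 2.4 The characterization

**Theorem 2.4.1.** *For every oracle $A$, the following are equivalent.*

(a) $EMON_{prob}(1)\subseteq EMON[A]$.

(b) $MON_{prob}(1)\subseteq MON[A]$.

(c) $EMON_{prob}(1)\subseteq MON[A]$.

(d) *$A$ is null-escaping.*

PROOF. By Theorem 2.1.2, (d) implies (a) and (b). Each of these implies (c), since proper spaces are class preserving.

Assume (c). If $A$ is not $\mathcal K$-dominated, Lemma 2.2.1 gives (d). Otherwise, choose a $\mathcal K$-recursive $f$ dominating all $A$-recursive functions, and let $\mathbf T$ be any null sequence. By Theorem 2.3.2 and (c), we have $\mathcal L(\mathbf T,f)\in MON[A]$. By Theorem 2.3.3, $A$ escapes $\mathbf T$. ⋄

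The two learning models therefore have the same sufficient oracles. From now on we call them simply *sufficient*.

# 3 Oracle Complexity

## 3.1 Oracles below $\mathcal K$

**Lemma 3.1.1.** *If $A\le_T\mathcal K$ is low$_2$, then $A$ is not null-escaping.*

PROOF. By (R2), some $\mathcal K$-recursive $f$ dominates all $A$-recursive functions. Define $h_{\langle p,c\rangle}(z)$ by running the $p$-th oracle program with oracle $A$ on input $z$ for $f(z)+c$ steps. If it returns a bit, take that bit. Otherwise take 0.

The functions $h_i$ are total. They are uniformly $\mathcal K$-recursive because $A\le_T\mathcal K$. Every $A$-recursive $\{0,1\}$-valued function occurs among them, since its running time is dominated by $f$. Choose uniformly recursive $\{0,1\}$-valued approximations $h_{i,t}\to h_i$. We regard arguments as codes of triples.

We enumerate $T_i$ as follows. Put $T_{i,0}=\emptyset$. For an enumerated node $u$, let $t_u$ be the least $t$ with $u\in T_{i,t}$. At stage $t$, start a walk at the root. As long as the current node $u$ belongs to $T_{i,t}$, move to the child

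$$u\,h_{i,t}(i,u,t_u).$$

Add the first node of the walk that is outside $T_{i,t}$. This gives the tree $T_{i,t+1}$.

Put $u_0=\Lambda$ and $u_{n+1}=u_n\,h_i(i,u_n,t_{u_n})$. We show by induction that $u_n$ is enumerated and that almost all walks pass through it. This is clear for $n=0$. Suppose that it holds for $n$. For large $t$, we have $u_n\in T_{i,t}$, and the approximation is correct at $(i,u_n,t_{u_n})$. So almost all walks pass through $u_{n+1}$, and this node is enumerated as well.

Consequently, for each $n$, all but finitely many members of $T_i$ extend $u_n$. Thus $T_i$ has exactly one infinite path, and $\mathbf T=(T_i)$ is a null sequence.

Suppose that $A$ escapes $\mathbf T$ by means of $e$. Define $h(i,u,t)=0$ if $u\notin T_{i,t}$. Otherwise, find the least $s$ such that $e(i,s)$ is not a prefix of $u$. It exists because all prefixes of $u$ belong to $T_i$. If $e(i,s)$ extends $ub$ for a bit $b$, put $h(i,u,t)=b$. If not, put $h(i,u,t)=0$.

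The function $h$ is total and $A$-recursive, so $h=h_i$ for some $i$. For this $i$, choose $s$ with $e(i,s)\notin T_i$. This string is none of the $u_n$. Hence it extends a string $u_nb\ne u_{n+1}$, for some $n$ and some bit $b$.

The first member of the chain $e(i,0)\sqsubseteq\dots\sqsubseteq e(i,s)$ that is not a prefix of $u_n$ also extends $u_nb$. Therefore $h_i(i,u_n,t_{u_n})=b$. This means $u_{n+1}=u_nb$, a contradiction. ⋄

**Theorem 3.1.2.** *Let $A\le_T\mathcal K$ and $\lambda\in\{E,\varepsilon\}$. Then*

$$\lambda MON_{prob}(1)\subseteq\lambda MON[A]\quad\Longleftrightarrow\quad A\text{ is not low}_2 .$$

PROOF. If $A$ is not low$_2$, it is not $\mathcal K$-dominated by (R2), and hence null-escaping by Lemma 2.2.1. If $A$ is low$_2$, it is not null-escaping by Lemma 3.1.1. Apply Theorem 2.4.1. ⋄

Together with (R4), this gives the following.

**Corollary 3.1.3.** *Some Peano-complete oracles and some Martin-Löf random oracles are not sufficient.*

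So Meyer's observation that Peano-complete oracles learn her separating family does not extend to all of $EMON_{prob}(1)$.

## 3.2 No adequate oracle and no hardest family

**Theorem 3.2.1.** *Let $\lambda\in\{E,\varepsilon\}$.*

(a) *Every weakly 2-random oracle is sufficient. The sufficient oracles form a comeager class of measure 1.*

(b) *No oracle is adequate for $\lambda MON_{prob}(1)$.*

(c) *For each $\mathcal L\in\lambda MON_{prob}(1)$ there is a low $A$ with $\mathcal L\in\lambda MON[A]$. Hence $\mathcal O_{\lambda MON}(\mathcal L)$ properly contains the class of sufficient oracles.*

PROOF. For infinite $A$, let $g_A(n)$ be the least element of $A$ that is at least $n$.

(a) The first assertion follows from Lemma 2.2.1(a) and Theorem 2.4.1. It implies the assertion about measure.

For any $f$, the infinite sets $A$ with $g_A(n)>f(n)$ infinitely often form a dense $G_\delta$ class. Intersect these classes over the countably many $\mathcal K$-recursive $f$. The result is a comeager class of oracles that are not $\mathcal K$-dominated. They are sufficient by Lemma 2.2.1 and Theorem 2.4.1.

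(b) By (a) and (R3), an adequate oracle would be recursive. But recursive oracles are not sufficient, by Theorem 3.1.2.

(c) Take $\mathbf T$ from Theorem 2.1.2, and then $f$ from Lemma 2.2.1(b). We build $A$ by finite extensions, recursively in $\mathcal K$. At step $p$, ask whether some extension of the current string makes the $p$-th oracle program halt on input $p$. If so, pass to such an extension. Then append $0^{f(n)}1$, where $n$ is the length reached.

The answer at step $p$ decides whether $p\in A'$, so $A$ is low. Also $g_A(n)\ge f(n)$ infinitely often. Hence $A$ escapes $\mathbf T$, and $\mathcal L\in\lambda MON[A]$. By Theorem 3.1.2, $A$ is not sufficient. ⋄

## 3.3 A family that needs exactly a nonrecursive oracle

**Theorem 3.3.1.** *There is an indexed family $\mathcal L\in EMON_{prob}(1)$ with*

$$\mathcal O_{EMON}(\mathcal L)=\mathcal O_{MON}(\mathcal L)=\{A\mid A\text{ is not recursive}\}.$$

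*A single OIM identifies $\mathcal L$ properly and monotonically with every nonrecursive oracle.*

PROOF. Let $(\psi_i)$ be an effective list of all partial recursive maps $\mathbb N^2\to\{0,1\}^*$. Enumerate the prefixes of $\psi_i(i,s)$ into $T_i$ whenever $\psi_i(i,0),\dots,\psi_i(i,s)$ are all defined and

$$\psi_i(i,0)\sqsubseteq\dots\sqsubseteq\psi_i(i,s).$$

Each $T_i$ is a recursively enumerable chain. So it has at most one infinite path, and such a path is recursive. Thus $\mathbf T=(T_i)$ is a null sequence. No recursive oracle escapes it, since a recursive witness $e=\psi_i$ would stay inside $T_i$.

By (R2), choose a $\mathcal K$-recursive $f$ dominating all recursive functions, and put $\mathcal L=\mathcal L(\mathbf T,f)$. Theorem 2.3.2 gives $\mathcal L\in EMON_{prob}(1)$. Theorem 2.3.3 gives $\mathcal L\notin MON[A]$ for recursive $A$.

A nonrecursive $A$ belongs to no $[T_i]$. Hence the machine of Theorem 2.3.2, run with $A$ as its coin sequence, identifies $\mathcal L$ properly and monotonically. ⋄

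**Corollary 3.3.2.** $EMON_{prob}(1)\setminus MON\ne\emptyset$. *In particular, Conjecture 2.3.17 of [12] holds.*

Finally, we show that Theorem 3.3.1 has no counterpart for the other two constraints. The proof adapts the familiar method of removing a generic oracle by searching over finite oracle strings (cf. [5]).

**Theorem 3.3.3.** *Let $\mu\in\{COV,SMON\}$ and $\lambda\in\{E,\varepsilon\}$. If $\mathcal O_{\lambda\mu}(\mathcal L)$ is not meager, then $\mathcal L\in\lambda\mu$. In particular, $\mathcal O_{\lambda\mu}(\mathcal L)$ is never the class of nonrecursive sets.*

PROOF. There are only countably many OIMs and hypothesis spaces. So for some $M$ and $\mathcal G$ of the required kind, the successful oracles are dense among the extensions of some binary string $\eta$.

Enumerate all pairs $(D,h)$ such that $M$ outputs the hypothesis $h$ on some sequence with range $D$, using only a finite oracle string that extends $\eta$. For every $L\in\operatorname{range}(\mathcal L)$, some enumerated pair satisfies $D\subseteq L=G_h$.

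Each of the finite oracle strings extends to a successful oracle. Hence every enumerated pair has the following property for all members $L\supseteq D$ of the family. The language $G_h$ is not a proper superset of $L$, and if $\mu=SMON$, then $G_h\subseteq L$.

Define an IIM as follows. On $\tau_x$, keep the present hypothesis if it is consistent with the data. Otherwise, look among the first $x$ pairs for the first one with $D\subseteq\operatorname{range}(\tau_x)\subseteq G_h$, and output $h$. If there is none, make no change.

This machine is conservative. On a text for $L$, each wrong hypothesis that it can output misses an element of $L$. After that element has appeared, the hypothesis is never selected again. Only finitely many pairs precede the first pair with $D\subseteq L=G_h$. So the machine converges correctly.

Let $\mu=SMON$, and let $(D,h)$ and $(D',h')$ be selected in this order. Then $D\subseteq G_{h'}\in\operatorname{range}(\mathcal L)$, and therefore $G_h\subseteq G_{h'}$. So the machine is strong-monotonic. ⋄

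# Summary and Conclusions

For proper and class preserving monotonic learning, the information provided by a coin changes at $p=1$. For $2/3<p<1$, Meyer's results measure it by the single degree of $\mathcal K$. At $p=1$ no single degree measures it. The coin can be replaced by exactly the null-escaping oracles, and below $\mathcal K$ these are the oracles that are not low$_2$. For one family, every nonrecursive coin sequence leads to success, while no deterministic machine succeeds with any class preserving hypothesis space.

Outside the degrees below $\mathcal K$, we have not identified null-escaping with a previously studied property. In particular, we leave open whether every null-escaping oracle computes, for each null sequence $(T_i)$, a single infinite sequence outside all the classes $[T_i]$.
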